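\documentclass[12pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[top=2.25cm,bottom=2.75cm,left=2.75cm,right=2.75cm]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\numberwithin{equation}{section}
\setlist[enumerate,1]{label=(\roman*)}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\wargmin}{wargmin}

\title{An Elementary Proof of Finite Dimensional\\
Vectorization for Convex Set Optimization Problems}
\author{Claude}
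\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eichfelder, Quintana and Rockt\"aschel showed that the weakly minimal solutions of a convex set optimization problem in $n$ variables are exactly those delivered by a multiobjective problem with $n+1$ slack vectors. Their proof rests on coderivatives, normal cone calculus and a Fermat rule for set optimization. We give a short proof consisting of a finite cover, Helly's theorem for finitely many convex sets, and a convergent subsequence. It needs neither the interiority nor the local boundedness hypothesis of the original theorem, and it also applies to quasiconvex set-valued mappings.
\end{abstract}

\noindent{\small\textbf{Mathematics subject classifications (MSC 2010):} 90C48, 90C29, 52A35}

\section{Introduction}
\label{section:intro}

A set optimization problem assigns to each feasible point $x\in\Omega\subseteq\R^n$ a set $F(x)\subseteq\R^m$, and asks for the points whose sets cannot be improved upon; see \cite{KTZ} for the theory and its applications. Since sets are harder to compare than vectors, it is useful to know when finitely many elements of $F(x)$ suffice to certify the optimality of $x$. This note concerns that question for convex problems and the lower set less relation.

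\paragraph{Literature Review.}
Eichfelder, Quintana and Rockt\"aschel \cite{EQR} associate with the set optimization problem a multiobjective problem \eqref{vpp} in which $F(x)$ is represented by $p$ of its elements. Their main theorem \cite[Theorem 4.16]{EQR} states that, for compact values, the choice $p=n+1$ recovers exactly the weakly minimal solutions, provided that $\Omega$ and $\gph F$ are convex, $\Omega\subseteq\Int\dom F$, and $F$ is locally bounded at each point of $\Omega$. The proof is prepared by six lemmata. It starts from the Fermat rule of \cite{BQTT}, shows that a union of coderivative images is compact, and applies Carath\'eodory's theorem. Two normal cone computations then turn the result into the optimality condition of a weighted sum problem. The scheme was later applied to robust multiobjective optimization in \cite{EQ}. Its exactness is also studied, alongside that of a second scheme, in \cite{EGQR}; we have not had access to the proofs in that preprint.

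The method used below has its origin in semi-infinite programming. There, Helly-type theorems are a classical means of reducing infinitely many convex or quasiconvex constraints to finitely many; see Rockafellar \cite{Rockafellar}, Levin \cite{Levin}, Ben-Tal, Rosinger and Ben-Israel \cite{BRB}, and especially Borwein \cite{Borwein}. The finite cover in our first step is a variant of the one used for the approximation result \cite[Theorem 3.5]{EQR}.

\paragraph{Contributions.}
We combine these two known ideas, with the following outcome.
\begin{itemize}
\item \emph{A simpler proof.} Weak minimality in either problem says that certain convex subsets of $\R^n$ have no common point. Helly's theorem therefore reduces the finite certificates of approximate minimality to $n+1$ points, whatever the accuracy, and one can pass to the limit. No scalarization, separation theorem, optimality condition or semi-infinite reduction theorem is involved. Only the finite form of Helly's theorem is used, and we include its short proof.
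\item \emph{Weaker hypotheses.} The condition $\Omega\subseteq\Int\dom F$ and the local boundedness of $F$ are dropped. Moreover, convexity of the graph can be relaxed to quasiconvexity, and $n$ can be replaced by the dimension of $\Omega$.
\end{itemize}

\paragraph{Organization.}
Section \ref{section:prelims} fixes the setting and recalls Helly's theorem. Section \ref{section:vectorization} describes the scheme and rewrites both solution concepts in terms of intersections. The main theorem is proved in Section \ref{section:fdvp}, and Section \ref{section:conclusions} contains closing comments.

\section{Preliminaries}
\label{section:prelims}

The notation follows \cite{EQR}. We write $\Int A$ for the interior of a set $A$, and $[p]:=\{1,\ldots,p\}$ for $p\in\N$. A mapping $F:\R^n\rightrightarrows\R^m$ has the domain $\dom F:=\{x\mid F(x)\neq\emptyset\}$ and the graph $\gph F:=\{(x,y)\mid y\in F(x)\}$. The following assumption is in force throughout.

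\begin{Assumption}
The set $\Omega\subseteq\R^n$ is nonempty, and $F:\R^n\rightrightarrows\R^m$ has nonempty compact values on $\Omega$. The set $K\subseteq\R^m$ is a convex cone with nonempty interior, and $e\in\Int K$ is fixed.
\end{Assumption}

In \cite{EQR} it is assumed in addition that $\Omega$ is closed and that $K$ is closed and pointed. Our proof does not need this. We use that $\Int K$ is convex and closed under addition and under multiplication by positive scalars, and that $A+\Int K$, being a union of open sets, is open for every $A\subseteq\R^m$.

The set optimization problem with respect to the lower set less relation is
\begin{equation}\label{sp}\tag{$\mathcal{SP}$}
\preceq^\ell_K\textrm{-}\min_{x}\; F(x)\qquad\textup{s.t.}\quad x\in\Omega .
\end{equation}

\begin{Definition}\label{def:wmin}
A point $\bar x\in\Omega$ is a weakly minimal solution of \eqref{sp} if no $x\in\Omega$ satisfies $F(\bar x)\subseteq F(x)+\Int K$. These points form the set $\wargmin\eqref{sp}$.
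\end{Definition}

The one tool we need is Helly's theorem \cite{Helly}. The proof given here is Radon's \cite{Radon}. Note that the sets need not be closed or bounded.

\begin{Proposition}[Helly]\label{prop:helly}
If finitely many convex subsets of $\R^n$ have empty intersection, then some $n+1$ of them, repetitions allowed, have empty intersection.
\end{Proposition}

\begin{proof}
Let $C_1,\ldots,C_q$ be a smallest subfamily with empty intersection, and suppose that $q\geq n+2$. For each $j\in[q]$ choose $x^j\in\bigcap_{i\neq j}C_i$. The $n+1$ linear equations $\sum_j\lambda_jx^j=0$, $\sum_j\lambda_j=0$ have a solution $\lambda\neq0$. Put $J:=\{j\mid\lambda_j>0\}$ and scale $\lambda$ so that $\sum_{j\in J}\lambda_j=1$. Then
\[
x:=\sum_{j\in J}\lambda_jx^j=\sum_{j\notin J}(-\lambda_j)x^j ,
\]
and both sums are convex combinations. The first shows that $x\in C_i$ for $i\notin J$, and the second that $x\in C_i$ for $i\in J$. This is a contradiction.
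\end{proof}

\section{The Vectorization Scheme}
\label{section:vectorization}

For $p\in\N$, the multiobjective problem introduced in \cite{EQR} is
\begin{equation}\label{vpp}\tag{$\mathcal{VP}_p$}
\preceq_{K^p}\textrm{-}\min_{x,y^1,\ldots,y^p}\;(y^1,\ldots,y^p)
\qquad\textup{s.t.}\quad x\in\Omega,\quad y^1,\ldots,y^p\in F(x),
\end{equation}
with the ordering cone $K^p:=K\times\cdots\times K$. A feasible point $(\bar x,\bar y^1,\ldots,\bar y^p)$ is weakly minimal if no feasible point $(x,y^1,\ldots,y^p)$ satisfies $\bar y^i-y^i\in\Int K$ for all $i\in[p]$. The components $\bar x$ of the weakly minimal points form the set $\wargmin_x\eqref{vpp}$.

\begin{Definition}[{\cite[Definition 4.1]{EQR}}]
Problem \eqref{sp} has the weakly minimal finite dimensional vectorization property \textup{(wFDVP)} with $p\in\N$ if
\[
\wargmin_x\eqref{vpp}=\wargmin\eqref{sp}.
\]
\end{Definition}

To compare the two sides, we attach to each $y\in\R^m$ the set of feasible points at which $y$ can be strictly improved:
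\[
S(y):=\{x\in\Omega\mid y\in F(x)+\Int K\}.
\]

\begin{Proposition}\label{prop:intersections}
Let $\bar x\in\Omega$ and $p\in\N$. Then:
\begin{enumerate}
\item\label{item:sp} $\bar x\in\wargmin\eqref{sp}$ if and only if $\bigcap_{y\in F(\bar x)}S(y)=\emptyset$.
\item\label{item:vp} $\bar x\in\wargmin_x\eqref{vpp}$ if and only if $\bigcap_{i=1}^pS(\bar y^i)=\emptyset$ for some $\bar y^1,\ldots,\bar y^p\in F(\bar x)$.
\end{enumerate}
In particular, $\wargmin_x\eqref{vpp}\subseteq\wargmin\eqref{sp}$.
\end{Proposition}

\begin{proof}
Both statements rephrase the definitions. A point $x\in\Omega$ lies in the first intersection exactly when $F(\bar x)\subseteq F(x)+\Int K$. It lies in the second exactly when there are $y^1,\ldots,y^p\in F(x)$ with $\bar y^i-y^i\in\Int K$ for all $i\in[p]$. The last claim holds because the first intersection is contained in the second.
\end{proof}

\section{Finite Dimensional Vectorization}
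\label{section:fdvp}

The following theorem contains \cite[Theorem 4.16]{EQR}.

\begin{Theorem}\label{thm:main}
If $\Omega$ and $\gph F$ are convex, then \eqref{sp} has \textup{(wFDVP)} with $p=n+1$.
\end{Theorem}

\begin{proof}
Each set $S(y)$ is convex, since it is the projection onto $\R^n$ of the convex set $\gph F\cap\big(\Omega\times(y-\Int K)\big)$. Fix $\bar x\in\wargmin\eqref{sp}$. By Proposition \ref{prop:intersections}, it suffices to find $\bar y^1,\ldots,\bar y^{n+1}\in F(\bar x)$ such that the sets $S(\bar y^i)$ have no common point.

\smallskip
\emph{Step 1: a finite cover.} Let $k\in\N$. As $e/k\in\Int K$, the open sets $y-e/k+\Int K$ with $y\in F(\bar x)$ cover the compact set $F(\bar x)$. Hence there is a finite set $Z_k\subseteq F(\bar x)-e/k$ with $F(\bar x)\subseteq Z_k+\Int K$. The sets $S(z)$, $z\in Z_k$, have no common point. Indeed, such a point $x$ would satisfy $Z_k\subseteq F(x)+\Int K$, and thus
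\[
F(\bar x)\subseteq Z_k+\Int K\subseteq F(x)+\Int K,
\]
contrary to the weak minimality of $\bar x$.

\smallskip
\emph{Step 2: reduction to $n+1$ points.} By Proposition \ref{prop:helly}, there are $z^{1,k},\ldots,z^{n+1,k}\in Z_k$ with
\begin{equation}\label{eq:empty}
\bigcap_{i=1}^{n+1}S(z^{i,k})=\emptyset .
\end{equation}

\emph{Step 3: the limit.} The points $z^{i,k}+e/k$ lie in the compact set $F(\bar x)$. So, along a common subsequence, $z^{i,k}\to\bar y^i\in F(\bar x)$ for every $i\in[n+1]$. Suppose that some $x$ belongs to all the sets $S(\bar y^i)$. Then the open set $F(x)+\Int K$ contains $\bar y^1,\ldots,\bar y^{n+1}$, and therefore also $z^{1,k},\ldots,z^{n+1,k}$ for some $k$. This contradicts \eqref{eq:empty}.
\end{proof}

Convexity entered the proof only through the sets $S(y)$, so the result extends to a larger class. For convex $\Omega$, the mapping $F$ is called $K$-quasiconvex on $\Omega$ if the level set $L(y):=\{x\in\Omega\mid y\in F(x)+K\}$ is convex for every $y\in\R^m$; see, for instance, \cite{Popovici}. Such a mapping need not have convex values.

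\begin{Corollary}\label{cor:quasiconvex}
Let $\Omega$ be convex with an affine hull of dimension $d$, and let $F$ be $K$-quasiconvex on $\Omega$. Then \eqref{sp} has \textup{(wFDVP)} with $p=d+1$.
\end{Corollary}

\begin{proof}
From $\Int K=\bigcup_{\varepsilon>0}(\varepsilon e+K)$ we get $S(y)=\bigcup_{\varepsilon>0}L(y-\varepsilon e)$. The convex sets $L(y-\varepsilon e)$ grow as $\varepsilon$ decreases, so $S(y)$ is convex. Steps 1--3 now apply with $d$ in place of $n$, using Proposition \ref{prop:helly} in the affine hull of $\Omega$.
\end{proof}

\begin{Remark}
The proof in \cite{EQR} yields two facts beyond the statement of the theorem. Both can be recovered from Theorem \ref{thm:main} when $K$ is closed and pointed, as it is there.
\begin{enumerate}
\item The points $\bar y^i$ can be chosen as minimal elements of $F(\bar x)$. Indeed, for each point $y$ of a compact set there is a minimal element $y'$ of that set with $y-y'\in K$ \cite[Theorem 3.2.9]{SNT}, and then $S(y')\subseteq S(y)$.
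\item The point $(\bar x,\bar y^1,\ldots,\bar y^{n+1})$ solves a weighted sum scalarization of $(\mathcal{VP}_{n+1})$. Indeed, the feasible objective values form a convex set that does not meet the open convex set $(\bar y^1,\ldots,\bar y^{n+1})-\Int K^{n+1}$. A hyperplane separating the two sets provides a nonzero weight vector in the dual cone of $K^{n+1}$.
\end{enumerate}
\end{Remark}

\section{Conclusions}
\label{section:conclusions}

The exactness of the vectorization scheme for convex problems follows from three facts: $F(\bar x)$ is compact, the sets $F(x)+\Int K$ are open, and the sets $S(y)$ are convex. The number $n+1$ appears as the Helly number of the decision space. The limit is taken in the image space while the competing point $x$ stays fixed, which explains why no continuity or local boundedness of $F$ and no constraint qualification are required.

\end{document}
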